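\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{subproof}[1][\proofname]{\begin{proof}[#1]}{\end{proof}}

\newcommand{\CC}{\mathsf{CC}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rc}{R_{\mathsf{c}}}

\begin{document}

\title{A Sharp Threshold for the Optimality of Combinatorial Symbols in DNA Storage with Large Motif Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combinatorial DNA storage writes a symbol by mixing $k$ out of $n$ motifs in equal proportions, and reads it by drawing $R$ samples. We ask whether unequal proportions could store more. For a fixed rate $\rho<1$ of uniform interference and $n\to\infty$, we find a sharp threshold at $R\sim 4\sqrt{n/(e(1-\rho))}/\ln n$. Below it, every capacity-achieving input uses only equal proportions. Above it, none does. Without interference and below the threshold, two consecutive values of $k$ suffice, and one suffices for most $n$. In the latter case, the capacity formula of Sokolovskii \textit{et al.} for the Coupon Collector Channel gives the exact capacity of the multinomial channel, which is also the minimax expected redundancy of memoryless sources. Without interference, we further show that for large $n$ and all $2\le R\le n/\ln^2 n$, two consecutive values of $k$ come within $\exp(-n/(40R\ln(n/R)))$ nats of capacity.
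\end{abstract}

\section{Introduction}
\label{sec:intro}

In motif-based DNA storage, each synthesis cycle adds several pre-synthesised motifs to a pool of growing strands, and every strand picks up one of them at random~\cite{yan,preuss}. Sokolovskii \textit{et al.}~\cite{source} model this process by the Coupon Collector Channel $\CC(n,k,R,\rho)$. Its input, called a \textit{combinatorial symbol}, is a $k$-subset of a library of $n$ motifs. Its output consists of $R$ uniform samples from that subset, each replaced with probability $\rho$ by a uniform sample from the library. They obtain the capacity in closed form for $\rho=0$ and design codes that approach it. Later work treats a Poisson number of reads~\cite{gorle} and develops error-correcting codes for the same alphabet~\cite{ye}.

The model builds in a design decision: the chosen motifs are added in \textit{equal proportions}. The writer could vary the proportions too, as is done for nucleotides in composite DNA~\cite{anavy}. This replaces a finite alphabet by a whole simplex, and one expects a gain. We ask whether there really is one.

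With arbitrary proportions and $\rho=0$, we obtain the multinomial channel. Its capacity equals the minimax expected redundancy of memoryless sources with $n$ letters and block length $R$, so it has been studied from two directions. Kobovich \textit{et al.}~\cite{mdab,deepdive} optimise its input numerically. Xie and Barron~\cite{xie} find its asymptotics for fixed $n$ and $R\to\infty$, and Gerzon \textit{et al.}~\cite{gerzon} study a version with integer inputs when $R/n\to\infty$. Recently, Baniasadi \textit{et al.}~\cite{baniasadi} gave bounds for all $n$ and $R$, and left the joint growth of the two parameters as an open direction.

These results have two limitations for our purposes. First, they are not tight for large libraries. When $n\gg R$, precise asymptotics are available for the \textit{worst-case} redundancy~\cite{orlitsky,szpankowski}, which is the normalised maximum likelihood bound of~\cite{baniasadi}. As we show in Section~\ref{sse:beyond}, it exceeds the capacity by at least $(1-o(1))R\ln\ln(n/R)$ for $2\le R\le n/\ln^2n$. Second, bounds that do not meet cannot certify that a given alphabet is exactly optimal.

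The closest analysis we know of concerns a different channel. Wang and Wornell~\cite{wang} show that on the Poisson channel with small average power $\mathcal{E}$, pulses of the single amplitude $1/\ln(1/\mathcal{E})$ come within $O(1)$ nats per photon of capacity. The symbol size that we find is the analogue of their amplitude, and our upper bounds use the same standard duality.

In this work, we determine when combinatorial symbols are \textit{exactly} optimal for large libraries. After setting up the model (Section~\ref{sec:model}), we prove a sharp threshold in $R$ for every fixed $\rho<1$ (Section~\ref{sec:threshold}). For $\rho=0$ and large $n$, we derive the exact capacity below the threshold (Section~\ref{sse:exact}) and show that the loss above it stays smaller than any inverse power of $n$ up to $R=n/\ln^2n$ (Section~\ref{sse:beyond}). We do not make explicit how large $n$ must be in these theorems. Section~\ref{sec:results} treats $R\le3$, where equal proportions are optimal for every $n$ and every $\rho<1$.

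\section{Motif-Based DNA Storage with Arbitrary Proportions}
\label{sec:model}

\subsection{Channel Model}

Information is measured in nats, and $0\ln0=0$. Fix $\rho\in[0,1)$ and write $\beta=1-\rho$. A \textit{mixture} is a probability vector $\bp$ on the library $\cM=\{1,\dots,n\}$. On input $\bp$, the Mixture Channel $\MC(n,R,\rho)$ outputs $R$ independent reads $Y=(Y_1,\dots,Y_R)$, each equal to motif $i$ with probability
\[
q_i=\beta p_i+\rho/n\,.
\]
We denote the law of $Y$ by $W_\bp$ and the capacity by $\cC$. We write $Y^r=(Y_1,\dots,Y_r)$, and $N_i(\by)$ for the number of occurrences of $i$ in $\by$.

A combinatorial symbol (\textit{symbol} for short) of size $k$ is the uniform mixture on a $k$-subset $\bx$. Restricting the input to these gives $\CC(n,k,R,\rho)$. By symmetry, its capacity $C_k$ is achieved by a uniformly random $\bx$, and we let $Q_k$ be the resulting output law. Let $\ell$ be the number of distinct motifs in the output, and let $(k)_\ell=k(k-1)\cdots(k-\ell+1)$. For $\rho=0$ we have $Q_k(\by)=k^{-R}(k)_\ell/(n)_\ell$, and \cite[Theorem 1]{source} states that
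\begin{equation}
\label{eq:cc}
C_k=\sum_{\ell=1}^{\min\{k,R\}}P_k(\ell)\ln\frac{(n)_\ell}{(k)_\ell}\,.
\end{equation}
Here $P_k(\ell)=k^{-R}(k)_\ell\genfrac{\{}{\}}{0pt}{}{R}{\ell}$ is the law of $\ell$, and the braces denote Stirling numbers of the second kind.

A \textit{size distribution} $w$ is the input that draws $k$ with probability $w_k$ and then a uniform symbol of size $k$. Its output law is $Q_w=\sum_kw_kQ_k$. We put $F_w(\bp)=D(W_\bp\|Q_w)$ and let $f_w(k)$ be the common value of $F_w$ on the symbols of size $k$. Writing $I(w)$ for the mutual information, we have
\begin{equation}
\label{eq:fw}
I(w)=\sum_kw_kf_w(k),\quad f_w(k)=C_k+D(Q_k\|Q_w)\,.
\end{equation}

\subsection{Optimality Conditions}

We use two standard facts.
\begin{itemize}
\item[(F1)] For every input law $\pi$ and every law $Q$ on the outputs, $I(X;Y)\le\int D(W_\bp\|Q)\,d\pi(\bp)$.
\item[(F2)] A law on a finite set of inputs, with output law $Q$ and mutual information $I$, is optimal on that set if and only if $D(W_\bp\|Q)\le I$ throughout the set, with equality on its support \cite[Theorem 4.5.1]{gallager}.
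\end{itemize}
If a finitely supported law achieves $\cC$, then (F2) gives $D(W_\bp\|Q)\le\cC$ for \textit{every} mixture $\bp$, because $\bp$ can be added to the set. Also, by concavity, averaging an input over all relabellings of the motifs does not decrease the mutual information. Hence the best input on the symbols with a given set of sizes may be taken to be a size distribution.

\subsection{Scaling}

For $R\ge2$, define $\Lambda>0$ and $\kappa$ by
\begin{equation}
\label{eq:scale}
\Lambda e^{\Lambda}=\frac{2n}{R-1}\,,\qquad
\kappa=\beta ne^{-\Lambda}=\frac{\beta(R-1)\Lambda}{2}\,.
\end{equation}
Note that $\Lambda$ decreases and $\kappa$ increases with $R$. The \textit{level} of motif $i$ in a mixture is
\[
t_i=nq_ie^{-\Lambda}=\kappa p_i+\rho e^{-\Lambda}\,,
\]
so that $(R-1)q_i=2t_i/\Lambda$.

Unless we say otherwise, asymptotic notation refers to an arbitrary sequence of pairs $(n,R)$ with $R\ge2$ and $n/R\to\infty$. It is uniform in the mixture, the motif and the reads, and statements are meant to hold eventually. Since the sequence is arbitrary, the conclusions are uniform in $R$. Along such a sequence, $\Lambda\sim\ln(n/R)$, $\kappa/R\to\infty$ and $\kappa/n\to0$.

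\section{Optimality of Combinatorial Symbols}
\label{sec:threshold}

\begin{theorem}
\label{thm:threshold}
Fix $\rho\in[0,1)$ and $\varepsilon\in(0,1)$, and let
\[
\Rc(n)=\frac{4}{\ln n}\sqrt{\frac{n}{e(1-\rho)}}\,.
\]
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] If $2\le R\le(1-\varepsilon)\Rc$, then every capacity-achieving input of $\MC(n,R,\rho)$ is concentrated on combinatorial symbols with sizes between $(1-\varepsilon)\kappa$ and $(1+\varepsilon)\kappa$.
\item[(b)] If $R\ge(1+\varepsilon)\Rc$, then no input concentrated on combinatorial symbols achieves capacity, whatever sizes it uses.
\end{enumerate}
\end{theorem}

The threshold comes from a competition between two ways of placing mass. Up to a common constant, a unit of mass at a bounded level $t$ will turn out to earn $\ln t-t$, which is at most $-1$. Placed on a single motif, it earns $\ln\kappa-\Lambda$. For $R=\Theta(\Rc)$, \eqref{eq:scale} gives $\Lambda\sim\frac12\ln n$ and $\kappa\sim(R/\Rc)\sqrt{\beta n/e}$. Since $\kappa e^{-\Lambda}=\kappa^2/(\beta n)$, in this range
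\begin{equation}
\label{eq:crossing}
\ln\kappa-\Lambda=-1+2\ln(R/\Rc)+o(1)\,.
\end{equation}
Four lemmas turn this comparison into an exact statement.

\subsection{Moving Mass Between Two Motifs}

The first lemma is what forces proportions to be exactly equal.

\begin{lemma}
\label{lem:pair}
Let $Q$ be a positive law on $\cM^R$ that is invariant under relabelling of the motifs. Suppose that changing one read changes $\ln Q$ by at most $A$. Let $\bp$ have unequal positive entries $p_a,p_b$, and put $\mu=R(q_a+q_b)$. If $R\le3$, or if $\mu\le1$ and $A\mu^3<4$, then there are arbitrarily small transfers of mass between $a$ and $b$ that strictly increase $D(W_\bp\|Q)$.
\end{lemma}

\begin{proof}
Write $q_a=m(1+z)$ and $q_b=m(1-z)$, so that $\mu=2mR$, and vary $z$ in
\[
D(W_\bp\|Q)=R\sum_iq_i\ln q_i-\E\ln Q(Y)\,.
\]
Up to a constant, the first term is $\mu\sum_{d=2,4,\dots}z^d/(d(d-1))$. The second term is a polynomial in $z$ of degree at most $R$, and it is even by the invariance of $Q$.

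To obtain its coefficient of $z^d$, we choose $d$ reads, replace their laws by the signed measure $m(\delta_a-\delta_b)$, and set $z=0$ for the others. Each choice gives $m^d$ times the expectation of a sum of $2^{d-1}$ differences of $\ln Q$ across one read. The coefficient is therefore at most
\[
\binom Rd m^d2^{d-1}A\le\frac{\mu}{d(d-1)}\cdot\frac{A\mu^{d-1}}{2(d-2)!}
\]
in absolute value, and it vanishes for $d>R$.

Under either hypothesis, the coefficient of $z^d$ in $D(W_\bp\|Q)$ is thus positive for every even $d\ge4$. The divergence is then a strictly convex function of $z^2$. As $p_a$ and $p_b$ are positive and unequal, $z^2$ lies in the interior of its feasible interval, where such a function has no local maximum.
\end{proof}

\subsection{The Value of a Mixture}

We call a size distribution \textit{narrow} if all sizes in its support are $(1+o(1))\kappa$. We write $Q_w(i|\by)$ for the probability under $Q_w$ that the read following the prefix $\by$ is $i$.

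\begin{lemma}
\label{lem:predict}
Let $w$ be supported on sizes $\Theta(\kappa)$, and let $\by$ have length less than $R$. Then $\ln\big(nQ_w(i|\by)\big)$ is $o(1)$ if $N_i(\by)=0$, and is $\Lambda+O(1)$ if $N_i(\by)\ge1$. If $w$ is narrow and $N_i(\by)\ge2$, it is $\Lambda+o(1)$.
\end{lemma}

\begin{proof}
The probability $Q_w(i|\by)$ is a convex combination of the $Q_k(i|\by)$, so we may consider a single size $k$. Then
\[
nQ_k(i|\by)=\rho+\frac{\beta n}{k}\,\PP(i\in\bx|\by)\,,\qquad\frac{\beta n}{k}=\frac{\kappa}{k}\,e^\Lambda\,.
\]
There are between $n-R$ and $n$ unseen motifs, and between $k-R$ and $k$ of them lie in $\bx$. By symmetry, an unseen motif has $\PP(i\in\bx|\by)=(1+o(1))k/n$, which proves the first claim.

Now let $N=N_i(\by)\ge1$. If $\rho=0$, then $i\in\bx$ with certainty. Otherwise, replacing an unseen motif $j\in\bx$ by $i\notin\bx$ multiplies the likelihood of $\by$ by $\omega^N$, where $\omega=1+\beta n/(\rho k)\ge\beta n/k$. Hence
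\[
\PP(i\in\bx,j\notin\bx|\by)=\omega^N\,\PP(i\notin\bx,j\in\bx|\by)\,.
\]
Summing over unseen $j$ gives
\[
\frac{\PP(i\notin\bx|\by)}{\PP(i\in\bx|\by)}\le\frac{n}{(k-R)\,\omega^N}\,.
\]
The right-hand side is $O(1)$ for $N=1$ and $o(1)$ for $N\ge2$, which proves the other claims.
\end{proof}

Call a motif \textit{light} if $t_i\le\sqrt\Lambda$, \textit{heavy} if $t_i>\Lambda^3$, and \textit{medium} otherwise. For $q_i>0$, $0\le r<R$ and $Y\sim W_\bp$, define
\[
\psi_i(r)=\E\ln\frac{q_i}{Q_w(i|Y^r)}-\Lambda\,,\qquad\psi_i=\psi_i(R-1)\,.
\]

\begin{lemma}
\label{lem:value}
Let $w$ be supported on sizes $\Theta(\kappa)$. If $p_a,p_b>0$, then moving mass from $b$ to $a$ changes $F_w$ at the rate $\beta R(\psi_a-\psi_b)$. Moreover,
\begin{equation}
\label{eq:value}
\frac{F_w(\bp)}{R}=\rho\ln\rho+\beta\Lambda+\beta\sum_{i:\,p_i>0}p_iv_i+o(1)
\end{equation}
for numbers $v_i$ such that the following hold.
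\begin{enumerate}
\item For light motifs,
\begin{align*}
\psi_i&=\ln t_i-(2+o(1))t_i+o(1)\,,\\
v_i&=\ln t_i-(1+o(1))t_i+\eta_i+o(1)\,,
\end{align*}
where $\eta_i\in[0,1]$, and $\eta_i=o(1)$ if $t_i\ge1/\Lambda$.
\item For medium motifs, $\psi_i$ and $v_i$ tend to $-\infty$ uniformly.
\item For heavy motifs and narrow $w$, both $\psi_i$ and $v_i$ equal $\ln t_i-\Lambda+o(1)$.
\end{enumerate}
In particular, for $k=\Theta(\kappa)$,
\begin{equation}
\label{eq:symbol}
\frac{f_w(k)}{R}=\rho\ln\rho+\beta\Big(\Lambda+\ln\frac\kappa k-\frac\kappa k\Big)+o(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
The reads are exchangeable under $Q_w$, so
\[
\frac{\partial F_w}{\partial q_i}=R(1+\ln q_i)-R\,\E\ln Q_w(Y^{R-1},i)\,.
\]
This is $R\psi_i$ plus a term independent of $i$, which gives the first claim.

By Lemma~\ref{lem:predict},
\begin{equation}
\label{eq:psi}
\psi_i(r)=\ln t_i-(\Lambda+O(1))\big(1-(1-q_i)^r\big)+o(1)\,.
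\end{equation}
Let $\bar\psi_i$ be the average of $\psi_i(r)$ over $0\le r<R$. The chain rule gives $F_w(\bp)/R=\sum_iq_i(\Lambda+\bar\psi_i)$. For $\rho=0$, this is \eqref{eq:value} with $v_i=\bar\psi_i$, and we put $\eta_i=0$.

For $\rho>0$, split $q_i$ into $\beta p_i$ and $\rho/n$. By \eqref{eq:psi}, $\Lambda+\bar\psi_i=\ln(nq_i)+O(\Lambda Rq_i)+o(1)$. Since $\Lambda R/n\to0$, the parts $\rho/n$ contribute
\[
\frac\rho n\sum_i\ln(nq_i)+o(1)=\rho\ln\rho+\beta\sum_{i:\,p_i>0}p_i\eta_i+o(1)\,,
\]
where $\eta_i=\ln(1+x_i)/x_i$ and $x_i=\beta np_i/\rho=t_ie^\Lambda/\rho-1$. These $\eta_i$ have the stated properties, and \eqref{eq:value} holds with $v_i=\bar\psi_i+\eta_i$.

For a light motif, $Rq_i\to0$, so $1-(1-q_i)^r=(1+o(1))rq_i$. Item 1 follows from \eqref{eq:psi}, because $\Lambda(R-1)q_i=2t_i$ and the average of $r$ is $(R-1)/2$.

For a medium motif, $1-(1-q_i)^r$ is at least its value at level $\sqrt\Lambda$. Both $\psi_i$ and $\bar\psi_i$ are therefore at most $3\ln\Lambda-(1-o(1))\sqrt\Lambda$.

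For a heavy motif, note that in an infinite sequence of reads, $\sum_{r\ge0}\PP(N_i(Y^r)\le1)=2/q_i$, the expected time of the second occurrence of $i$. The terms are non-increasing. Hence both their average over $r<R$ and the term $r=R-1$ are at most $2/(Rq_i)\le\Lambda^{-2}$. Item 3 now follows from Lemma~\ref{lem:predict}.
\end{proof}

\subsection{Proof of the Threshold}

Let $J$ be the set of integers in $[\kappa/2,2\kappa]$, and let $w^*$ maximise $I(w)$ among size distributions on $J$. Put
\[
V=\rho\ln\rho+\beta(\Lambda-1)\,.
\]

\begin{lemma}
\label{lem:structure}
The distribution $w^*$ is narrow, and $I(w^*)=R(V+o(1))$. Suppose further that one of the following holds:
\begin{enumerate}
\item[(A)] $\cP$ is the set of all mixtures, and $\kappa\le(1-\varepsilon)e^{\Lambda-1}$ for a fixed $\varepsilon>0$;
\item[(B)] $\cP$ is the set of mixtures with all levels at most $e^{\Lambda-3}$.
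\end{enumerate}
Then $w^*$ is optimal among all input laws on $\cP$, and every optimal law on $\cP$ is concentrated on symbols of size $(1+o(1))\kappa$.
\end{lemma}

\begin{proof}
By (F2), $\max_{k\in J}f_{w^*}(k)=I(w^*)$, and the maximum is attained on the whole support of $w^*$. The function $\ln t-t$ has its unique maximum $-1$ at $t=1$, so \eqref{eq:symbol} gives the first sentence.

Let $\bp$ maximise $F_{w^*}$ on the compact set $\cP$. This set contains all symbols with sizes in $J$, so $\sum_ip_iv_i\ge-1-o(1)$ by \eqref{eq:value}. In both cases, $\ln t_i-\Lambda$ stays below $-1$ by a positive constant; in case (A) this is because $t_i\le\kappa+o(1)$. By Lemma~\ref{lem:value}, every $v_i$ is at most $-1+o(1)$. Moreover, for each $\delta>0$ there is $c>0$ such that $v_i\le-1-c$ whenever $|t_i-1|>\delta$. Hence all but $o(1)$ of the mass of $\bp$ lies at levels $1+o(1)$. In particular, some motif $a$ has $p_a>0$ and $t_a\to1$, and so $\psi_a=-2+o(1)$.

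Every heavy motif has level at most $e^{\Lambda-3}$. In case (B) this is the definition of $\cP$. In case (A) such a motif has mass $o(1)$, so its level is $o(\kappa)=o(e^\Lambda)$. By Lemma~\ref{lem:value}, every medium or heavy motif $b$ thus has $\psi_b\le-3+o(1)$. Moving a little mass from $b$ to $a$ would keep $\bp$ in $\cP$ and increase $F_{w^*}$. Therefore all motifs are light.

Any two light motifs have $\mu=O(\Lambda^{-1/2})$. By Lemma~\ref{lem:predict} and exchangeability, we may take $A=\Lambda+O(1)$ in Lemma~\ref{lem:pair}, so $A\mu^3\to0$. Small transfers between light motifs stay in $\cP$. Hence all positive entries of $\bp$ are equal, and $\bp$ is a symbol of size $1/p_a=(1+o(1))\kappa$.

This size lies in $J$, so $\max_\cP F_{w^*}=I(w^*)$. By (F1), no law on $\cP$ does better than $w^*$, and a law that does as well is concentrated on the maximisers of $F_{w^*}$.
\end{proof}

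\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The quantity $\ln\kappa-\Lambda$ increases with $R$. For $R\le(1-\varepsilon)\Rc$, it is therefore at most $-1+2\ln(1-\varepsilon)+o(1)$ by \eqref{eq:crossing}. Case (A) of Lemma~\ref{lem:structure} gives part (a).

For part (b), take a sequence with $n\to\infty$ and $R\ge(1+\varepsilon)\Rc$. We do not assume that $n/R\to\infty$ here. Suppose that a size distribution $w$ with support $S$ achieves $\cC$. For $k,j\in S$ and a symbol $\bx$ of size $k$, (F2) and $Q_w\ge w_jQ_j$ give
\begin{equation}
\label{eq:weights}
\cC\le D(W_\bx\|Q_j)-\ln w_j\,.
\end{equation}
Taking $j=k$ shows that $w_k\le e^{C_k-\cC}$.

Let $h$ be the binary entropy function, and fix $\theta\in(0,1/4]$ with $h(\theta)\le\ln(1+\varepsilon)$. We show that $\bp^\circ=(1-\theta,\theta,0,\dots,0)$ violates (F2). Let $\cT$ be the set of outputs in which the frequencies of motifs $1$ and $2$ are within $1/\ln^2n$ of $\beta(1-\theta)$ and $\beta\theta$, respectively. By Chebyshev's inequality, $W_{\bp^\circ}(\cT)=1-o(1/\ln n)$. Put $d_k=-\frac1R\ln Q_k(\cT)$.

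\begin{subproof}[Bounds for every size]
Under any symbol, either motifs $1$ and $2$ are equally likely to be read, or one of them has probability $\rho/n$. In both cases, $\cT$ forces a one-sided deviation of at least $\beta\theta/2$ in one of the two frequencies. Hoeffding's inequality gives
\begin{equation}
\label{eq:d1}
d_k\ge\beta^2\theta^2/2\,.
\end{equation}

Next, record for each read whether it is motif $1$, motif $2$ or neither. The number of records compatible with $\cT$ is at most $\exp(R[h(\rho)+\beta h(\theta)+o(1)])$. A symbol of size $k$ gives each record probability at most $\pi_k^{N_1+N_2}$, where $\pi_k=\beta/k+\rho/n\in[1/n,1/k]$. Hence
\begin{equation}
\label{eq:d2}
d_k\ge\rho\ln\rho+\beta\ln(\beta/\pi_k)-\beta h(\theta)-o(1)\,.
\end{equation}
Here $\beta/\pi_k\ge\beta k$, and $\beta/\pi_k\sim k$ if $k=o(n)$.

Finally, tell the receiver which reads suffered interference, and let $\ell$ count the distinct motifs among the others. By \eqref{eq:cc} and $(k)_\ell\ge(k!)^{\ell/k}\ge(k/e)^\ell$, we get $C_k\le\E[\ell]\ln(en/k)$. We have $\ell\le k$ and $\E[\ell]=\beta\sum_{r=0}^{R-1}(1-\beta/k)^r$, where at least half of the indices satisfy $r\ge R/3$. With $\xi_k=(1-e^{-\beta R/(3k)})/2$, this gives
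\begin{equation}
\label{eq:Ck}
C_k\le\min\{k,\,\beta R(1-\xi_k)\}\ln(en/k)\,.
\end{equation}
All three bounds are uniform in $k$.
\end{subproof}

\begin{subproof}[Locating the relevant sizes]
We claim that if a sequence of sizes $k$ satisfies
\begin{equation}
\label{eq:relevant}
C_k=\Omega(R),\quad\frac{C_k}{\beta R}\ge\min\{\ln k,\tfrac12\ln n\}-O(1)\,,
\end{equation}
then $k=\Theta(\sqrt n)$ and $R=\Theta(\Rc)$.

Put $s=\sqrt n/k$. By \eqref{eq:Ck}, the first condition gives $k=\Omega(R/\ln n)$, so $s=O(\ln^2n)$. The second gives $\min\{\ln k,\frac12\ln n\}\le\ln(n/k)+O(1)$, so $s=\Omega(1)$. The minimum is therefore $\ln k-O(1)$, and another use of \eqref{eq:Ck} yields
\[
\xi_k\ln(en/k)\le2\ln s+O(1)\,.
\]
Since $\ln(en/k)\sim\frac12\ln n$, we get $\xi_k\to0$ and hence $\xi_k=\Theta(R/k)$. The left-hand side is then $\Theta(sR/\Rc)$. As $R\ge\Rc$, both $s$ and $R/\Rc$ are bounded.
\end{subproof}

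\begin{subproof}[A uniform gap]
We claim that for some $c>0$, eventually $d_k\ge C_k/R+c$ for all $k\in S$. Otherwise, along a subsequence, some $k\in S$ has $d_k\le C_k/R+o(1)$. By \eqref{eq:d1} and \eqref{eq:d2}, this $k$ satisfies \eqref{eq:relevant}. Hence $R=\Theta(\Rc)$, both $k$ and $\kappa$ are $\Theta(\sqrt n)$, and $\Lambda=\frac12\ln n+O(1)$. In particular, $n/R\to\infty$, so \eqref{eq:symbol} applies and gives $\cC\ge C_{\lceil\kappa\rceil}=R(V+o(1))$.

Choose $j$ with $w_j\ge1/n$. Then $C_j\ge\cC-\ln n$, so $j$ also satisfies \eqref{eq:relevant}, and $j=\Theta(\kappa)$. Evaluating \eqref{eq:weights} by \eqref{eq:symbol} gives $\ln(\kappa/k)-\kappa/k\ge-1-o(1)$. Thus $k\sim\kappa$ and $C_k=R(V+o(1))$. By \eqref{eq:d2} and \eqref{eq:crossing},
\begin{align*}
d_k-C_k/R&\ge\beta\big(\ln\kappa-\Lambda+1-h(\theta)\big)-o(1)\\
&\ge\beta\ln(1+\varepsilon)-o(1)\,,
\end{align*}
contrary to the choice of $k$.
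\end{subproof}

The last claim and $w_k\le e^{C_k-\cC}$ give $Q_w(\cT)\le ne^{-\cC-cR}$. By the data-processing inequality,
\[
F_w(\bp^\circ)\ge\big(1-o(1/\ln n)\big)(\cC+cR-\ln n)-\ln2\,.
\]
Since $\cC\le R\ln n$ and $\ln n=o(R)$, the right-hand side exceeds $\cC$. This contradicts (F2) and proves part (b).
\end{proof}

\section{Capacity of the Interference-Free Channel}
\label{sec:capacity}

Throughout this section, $\rho=0$. By \eqref{eq:fw}, the best rate achievable with two consecutive sizes is
\begin{equation}
\label{eq:two}
\cC_2=\max_{\substack{1\le k<n\\ w_k+w_{k+1}=1}}\ \sum_{j=k}^{k+1}w_j\big[C_j+D(P_j\|P_w)\big]\,,
\end{equation}
where $w$ ranges over size distributions, $P_w=w_kP_k+w_{k+1}P_{k+1}$, and $C_j$ and $P_j$ are as in \eqref{eq:cc}. For each $k$, this is a concave problem in one variable.

\subsection{Exact Capacity Below the Threshold}
\label{sse:exact}

\begin{theorem}
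\label{thm:exact}
Let $\rho=0$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and $2\le R\le(1-\varepsilon)\Rc(n)$, we have $\cC=\cC_2$.
\item[(b)] As $n_0\to\infty$, uniformly in $2\le R\le(1-\varepsilon)\Rc(n_0)$, all but $o(n_0)$ integers $n\in[n_0,2n_0]$ satisfy
\[
\cC=\max_kC_k\,.
\]
\end{enumerate}
\end{theorem}

For most large libraries, then, a single Coupon Collector Channel is as good as the whole simplex. The proof needs finer information about $w^*$.

\begin{lemma}
\label{lem:two}
Let $\rho=0$ and $n/R\to\infty$. The support of $w^*$ is contained in $\{k,k+1\}$ for some $k\sim\kappa$. Both $D(Q_k\|Q_{w^*})$ and $D(Q_{k+1}\|Q_{w^*})$ are $O(R^2/\kappa^3)$.
\end{lemma}

\begin{proof}
We treat the two claims in turn.

\begin{subproof}[Concavity in $1/k$]
We have $Q_{w^*}(\by)=e^{-G(\ell)}$, where
\[
G(\ell)=-\ln\sum_jw^*_j\,j^{-R}\frac{(j)_\ell}{(n)_\ell}\,,\qquad0\le\ell\le R\,.
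\]
Let $\Delta$ be the forward difference, and let $m_\ell$ be the mean of $j$ under weights proportional to $w^*_jj^{-R}(j)_\ell$. Then
\[
\Delta G(\ell)=\ln\frac{n-\ell}{m_\ell-\ell}\le2\Lambda\,.
\]
Passing from $\ell$ to $\ell+1$ multiplies the weights by $j-\ell$, which increases with $j$. Hence $m_{\ell+1}\ge m_\ell$, and
\[
\Delta^2G(\ell)\le\ln\frac{m_\ell-\ell}{m_\ell-\ell-1}\le\frac1R\,.
\]

For $0<u\le2/\kappa$, define the operators
\[
Tg(\ell)=u\ell\,g(\ell)+(1-u\ell)\,g(\ell+1)
\]
and $Bg(\ell)=\ell\,\Delta g(\ell)$. Each shortens the domain of $g$ by one point, and $dT/du=-B$. For $u=1/k$, the operator $T$ describes the effect of one read on the number of distinct motifs. Thus $f_{w^*}(k)=R\ln u+\Phi(u)$ with $\Phi(u)=T^RG(0)$, and
\[
\Phi''(u)=2\sum_{a+b+c=R-2}T^aBT^bBT^cG(0)\,.
\]
Direct calculation gives, for $s=1,2$,
\begin{align*}
\Delta^sTg(\ell)&=u\ell\,\Delta^sg(\ell)+\big(1-u(\ell+s)\big)\Delta^sg(\ell+1)\,,\\
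\Delta Bg(\ell)&=\Delta g(\ell+1)+\ell\,\Delta^2g(\ell)\,.
\end{align*}
As $uR\le1$, the operator $T$ preserves non-negative upper bounds on $g$, $\Delta g$ and $\Delta^2g$. Hence $\Delta BT^cG\le2\Lambda+1$, and each of the $\binom R2$ summands is at most $R(2\Lambda+1)$. The second derivative of $R\ln u+\Phi(u)$ is therefore at most
\[
-R\kappa^2/4+R^3(2\Lambda+1)\,,
\]
which is negative because $\kappa\ge R\Lambda/4$. So $f_{w^*}$ has either one maximiser on $J$ or two consecutive ones. The support of $w^*$ consists of maximisers, and $w^*$ is narrow by Lemma~\ref{lem:structure}.
\end{subproof}

\begin{subproof}[Divergence between consecutive sizes]
The likelihood ratio
\[
\frac{Q_{k+1}(\by)}{Q_k(\by)}=\Big(\frac k{k+1}\Big)^R\frac{k+1}{k+1-\ell}
\]
and its reciprocal are $O(1/k)$-Lipschitz in $\ell\le R$. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\operatorname{Var}Z\le\sum_r\E(Z-Z_r)^2$ whenever $Z$ is a function of independent variables and $Z_r$ does not depend on the $r$-th of them. Take $Z=\ell$, and let $Z_r$ be one plus the number of distinct motifs among the other reads. Then $(Z-Z_r)^2$ indicates that read $r$ coincides with another read, so $\operatorname{Var}\ell\le R^2/k$ for both sizes.

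The $\chi^2$-divergences between $Q_k$ and $Q_{k+1}$ are therefore $O(R^2/k^3)$ in both directions. So are the relative entropies, and the claim follows by convexity.
\end{subproof}

This completes the proof of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
As in Theorem~\ref{thm:threshold}(a), case (A) of Lemma~\ref{lem:structure} gives $\cC=I(w^*)$. Lemma~\ref{lem:two} then gives part (a).

For part (b), it suffices to count the $n\in[n_0,2n_0]$ for which $w^*$ uses two sizes $k$ and $k+1$. Over this range $\kappa$ varies by a factor $1+o(1)$, so only $o(\kappa)$ values of $k$ occur. Fix one. When both sizes are used, $f_{w^*}(k)=f_{w^*}(k+1)$, so \eqref{eq:fw} and Lemma~\ref{lem:two} give
\begin{equation}
\label{eq:tie}
|C_{k+1}-C_k|=O(R^2/\kappa^3)\,.
\end{equation}

Regard $n$ as a real variable in \eqref{eq:cc}. The count $\ell$ is stochastically increasing in $k$, as one sees by coupling the two processes read by read. Hence
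\begin{align*}
\frac{d}{dn}(C_{k+1}-C_k)&=\sum_{i=0}^{R-1}\frac{P_{k+1}(\ell>i)-P_k(\ell>i)}{n-i}\\
&\ge\frac{\E_{k+1}\ell-\E_k\ell}{n}=\Omega\Big(\frac{R^2}{\kappa^2n_0}\Big),
\end{align*}
where we used $\E_k\ell=\sum_{r=0}^{R-1}(1-1/k)^r$ and $R=o(k)$. Thus \eqref{eq:tie} confines $n$ to an interval of length $O(n_0/\kappa)$. The number of exceptional $n$ is at most $o(\kappa)\cdot O(n_0/\kappa+1)=o(n_0)$.
\end{proof}

\subsection{Loss Above the Threshold}
\label{sse:beyond}

By Theorem~\ref{thm:threshold}(b), unequal proportions help once $R$ passes $\Rc$. The gain nevertheless stays negligible until $R$ is almost as large as the library.

\begin{theorem}
\label{thm:loss}
Let $\rho=0$. For all sufficiently large $n$ and all $2\le R\le n/\ln^2n$,
\begin{equation}
\label{eq:loss}
0\le\cC-\cC_2\le\exp\Big(-\frac{n}{40R\ln(n/R)}\Big)\,.
\end{equation}
Uniformly in the same range,
\begin{equation}
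\label{eq:single}
\cC=\max_kC_k+O\Big(\frac1{R\ln^3(n/R)}\Big)\,.
\end{equation}
\end{theorem}

\begin{proof}
For $2\le r\le R$, let $\Lambda_r$ and $\kappa_r$ be the parameters \eqref{eq:scale} for $r$ reads, and put $\tau_r=e^{\Lambda_r-3}/\kappa_r$. Note that $\tau_r$ decreases with $r$. Let $c_r$ be the capacity with $r$ reads when all proportions are at most $\tau_r$, and put $c_0=0$ and $c_1=\ln n$. This constraint is case (B) of Lemma~\ref{lem:structure}, so $c_r=r(\Lambda_r-1+o(1))$ for $r\ge2$. By Lemma~\ref{lem:two} and \eqref{eq:fw},
\begin{equation}
\label{eq:cR}
c_R\le\cC_2\le\cC,\qquad c_R\le\max_kC_k+O\big(1/(R\Lambda^3)\big)\,.
\end{equation}
It remains to bound $\cC-c_R$.

\begin{subproof}[The value of one read]
We claim that $c_{r+1}\ge c_r+\Lambda/2$ for $0\le r<R$. For $r=0,1$, this follows from $c_2\sim2\Lambda_2\sim2\ln n$ and $\Lambda\le\Lambda_2$.

For $r\ge2$, use the input $w^*$ for $r$ reads on the channel with $r+1$ reads. Since $\kappa_r\le\kappa_{r+1}\le2\kappa_r$, its positive levels on that channel lie in $[1/2,4]$, so it satisfies the constraint. The last read adds $I(X;Y_{r+1}|Y^r)$, which is an average of the numbers $\Lambda_{r+1}+\psi_i$. By Lemma~\ref{lem:value}, this is $\Lambda_{r+1}+O(1)\ge\Lambda/2$.
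\end{subproof}

\begin{subproof}[Separating the large proportions]
Let $X$ be any random mixture. Call a motif \textit{large} if its proportion exceeds $\tau_R/2$. Let $\nu$ be the number of large motifs and $\sigma\ge\nu\tau_R/2$ their total mass. Let $Z$ record the large motifs, how often each is read, and whether $\sigma>1/2$. Let $m$ be the number of reads of large motifs, and let $Y'$ be the histogram of the other $R-m$ reads. The histogram of $Y$ is sufficient for $X$ and is determined by $(Z,Y')$, so
\[
I(X;Y)\le H(Z)+I(X;Y'|Z)\,.
\]

Given $X$ and $Z$, the other reads are independent samples from the normalised remainder of the mixture. If $\sigma\le1/2$, the entries of this remainder are at most $\tau_R$. For the corresponding values $z$ of $Z$,
\[
I(X;Y'|Z=z)\le c_{R-m}\le c_R-m\Lambda/2\,.
\]
For the other values of $z$, we count histograms. Applying $\binom{n+r-1}{r}\le x^{-r}(1-x)^{-n}$ with $x=R/n$ gives
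\[
I(X;Y'|Z=z)\le(R-m)\ln(n/R)+2R\,.
\]

We average these upper bounds over $Z$, first conditionally on $X$, using $\E[m|X]=R\sigma$. If $\sigma\le1/2$, we get $c_R-R\sigma\Lambda/2$. If $\sigma>1/2$, we get at most $(\frac12+o(1))R\Lambda\le c_R-R\Lambda/3$. In both cases the result is at most $c_R-R\sigma\Lambda/3\le c_R-\gamma\nu$, where $\gamma=R\tau_R\Lambda/6$.

At most $(2n^2)^j$ values of $Z$ have $\nu=j$. Gibbs' inequality therefore yields
\[
I(X;Y)-c_R\le H(Z)-\gamma\,\E\nu\le\ln\sum_{j\ge0}\big(2n^2e^{-\gamma}\big)^j
\]
for every input law.
\end{subproof}

By \eqref{eq:scale}, for large $n$,
\[
\gamma\ge\frac{e^{\Lambda-3}}{3}=\frac{2n}{3e^3(R-1)\Lambda}\ge\frac{n}{31R\ln(n/R)}\,.
\]
Since $n/R\ge\ln^2n$, the last expression is $\omega(\ln n)$. Hence $\cC-c_R\le4n^2e^{-\gamma}$, which is at most the right-hand side of \eqref{eq:loss} and is smaller than any inverse power of $n$. Together with \eqref{eq:cR} and $\cC\ge\max_kC_k$, this proves both claims.
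\end{proof}

The proof also shows that $\cC=R(\Lambda-1+o(1))$ in this range, that is,
\[
\frac{\cC}{R}=\ln\frac{2n}{R-1}-\ln\ln\frac nR-1+o(1)\,.
\]
For comparison, the worst-case redundancy is $\ln\sum_\by\max_\bp W_\bp(\by)$. The outputs without repetitions already make it at least $\ln\big((n)_RR^{-R}\big)=R(\ln(n/R)-o(1))$. This gives the gap stated in Section~\ref{sec:intro}.

\section{Results for Small Libraries}
\label{sec:results}

Lemma~\ref{lem:pair} is not asymptotic. It implies that \textit{for $R\le3$, every $n$ and every $\rho<1$, all capacity-achieving inputs are concentrated on combinatorial symbols.} Indeed, the output alphabet is finite, so compactness and Carath\'eodory's theorem give an optimal input with finite support. Symmetrise it, and let $Q$ be its output law. By (F2), $D(W_\bp\|Q)\le\cC$ for all $\bp$, so $Q$ is positive. By (F1), every optimal input is concentrated on maximisers of this divergence, and by Lemma~\ref{lem:pair} these are symbols.

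For $R=2$ and $\rho=0$, the optimal sizes can be found by hand. Let $Q_w$ be positive, and put $\alpha=\ln\big(Q_w(1,1)/Q_w(1,2)\big)$. Up to a constant, $f_w(j)=-2\ln j-\alpha/j$. This is concave in $1/j$, so (F2) only needs to be checked on neighbouring sizes. A single size $2\le k<n$ has $e^\alpha=(n-1)/(k-1)$. Hence $\cC=C_k$ if and only if
\[
\Big(\frac k{k-1}\Big)^{2k(k-1)}\le\frac{n-1}{k-1}\le\Big(\frac{k+1}k\Big)^{2k(k+1)}.
\]
Thus $k=2$ is exactly optimal for $17\le n\le130$, and $k=3$ is exactly optimal for $261\le n\le1994$.

For $2\le n\le17$, use sizes $1$ and $2$ with $w_2=2(n-1)/(n+15)$. Then $e^\alpha=16$ and $f_w(1)=f_w(2)$, so $\cC=\ln(n(n+15)/16)$. For the library of $8$ motifs in~\cite{source}, two reads therefore carry $3.52$ bits per cycle at best, against $1.92$ bits for $k=4$. The entire gain comes from the choice of sizes.

\section{Conclusion}

We asked whether the equal proportions of the Coupon Collector Channel cost anything. For large libraries and fixed uniform interference, they cost nothing below a sharp threshold of order $\sqrt n/\ln n$ reads, provided the symbol sizes are chosen well, and they are strictly suboptimal above it. Without interference, the loss stays smaller than any inverse power of $n$ up to $n/\ln^2n$ reads. In that range the right symbol size is about $\frac12(R-1)\ln(n/R)$, far below the value $n/2$ that maximises the size of the alphabet. It remains open to find explicit library sizes beyond which the theorems apply, to describe the optimal input above the threshold, and to extend Theorems~\ref{thm:exact} and~\ref{thm:loss} to $\rho>0$.

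\end{document}
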